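\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,url,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\rk}{\operatorname{rank}}
\allowdisplaybreaks

\begin{document}
\title{Vector Quantization with $O(n\log n)$ Cells per Period and Error Uniform over an Arbitrary Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling and Li constructed periodic vector quantizers whose error is uniform over a prescribed set, using infinitely many quantization cells per period. We prove that for every convex body in $\R^n$, $n\ge2$, exact uniformity is possible with $O(n\log n)$ cells per period, at an entropy within an absolute constant of the minimum. Geometrically, every convex body can be cut into $O(n\log n)$ Jordan measurable pieces whose translates form a lattice tile. The ball needs $\Omega(n)$ cells, and a recent preprint on coverings implies that some bodies need $\Omega(n\log n)$. If the period may be large, we show that the infimal codebook density lies between $\theta$ and $\theta+\ln\theta+2$, where $\theta$ is the covering density of the body. We also show that the $n$-ball can be rearranged into a cube using $2^{O(n)}$ translated pieces. The proofs show existence and do not give efficient encoders.
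\end{abstract}

\section{Introduction}

The error of a dithered lattice quantizer is uniform over a set that tiles space \cite{zamir}. Applications to privacy and learned compression call for other error distributions \cite{hegazy,agustsson,hasircioglu}. To obtain them, Ling and Li \cite{ling} introduced \emph{shift-periodic quantizers}, which remain periodic but allow quantization cells of several shapes. They cut a basic cell $S$ of a lattice into pieces and translate the pieces to form a target set $A$ of the same volume. The error is then uniform over $A$.

Their construction uses infinitely many pieces. Stopping after $k$ pieces gives an error distribution within total variation distance $\mu(S-A)/(\mu(S-A)+k\mu(A))$ of the target \cite[Theorem 12]{ling}, where $\mu$ denotes volume. By the Brunn--Minkowski inequality, this bound exceeds $1/2$ whenever $k<2^n$. This leaves the question of how many cells an exactly prescribed error really requires.

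There is one evident obstruction. The translates of $A$ by the reconstruction points must cover $\R^n$, so the number of cells is at least the covering density $\theta(A)$. Rogers \cite{rogers57} proved that $\theta(A)\le(1+o(1))n\ln n$ for convex $A$. In this paper, we show that for convex bodies, exact uniformity costs little more than covering.
\begin{itemize}
\item For every convex body $A$, there is a shift-periodic quantizer with error distribution exactly $\Unif(A)$ and $O(n\log n)$ cells per basic cell. Its normalized entropy is within an absolute constant of the minimum (Theorem~\ref{thm:main}). By the covering lower bound in the preprint \cite{oai-lower}, the order $n\log n$ cannot be improved for general convex bodies.
\item If the period may be large, the infimal number of reconstruction points per volume $\mu(A)$ is between $\theta(A)$ and $\theta(A)+\ln\theta(A)+2$, for each convex body $A$ (Theorem~\ref{thm:density}).
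\item Two convex bodies $A,S$ of equal volume can be dissected into each other by translations using $O(R(n\log n+\log R))$ pieces, where $R=\mu(S-A)/\mu(A)$ (Theorem~\ref{thm:pair}). This is an exact, finite counterpart of the entropy bound $\log R+4$ in \cite[Lemma 10]{ling}.
\end{itemize}

The proof has three parts. First, we cancel the whole error of discretizing $A$ on a fine grid, using only $4n$ explicit irrational shifts. Second, we solve the remaining finite matching problem with random translations. Third, we find a lattice modulo which $A$ overlaps itself very little. For this we prove a result of independent interest: with high probability, \emph{every} translate of a given convex body of volume one contains only $O(n)$ points of a random lattice of determinant one.

\subsection*{Other Related Works}

Rejection-sampled universal quantization \cite{rsuq} attains exact uniformity within $\log e$ bits of the entropy lower bound. It uses an infinite sequence of shared dithers and an unbounded index.

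Finite dissections are the subject of Tarski's circle squaring problem. Laczkovich \cite{lacz} proved that convex bodies of equal volume are equidecomposable by translations. The pieces can be measurable \cite{gmp}, Borel \cite{mu}, and Jordan measurable \cite{mnp}. These results already imply that \emph{some} finite number of cells suffices. The count in \cite{mnp} has the form $(2r+1)^d$, with $d>n$ and an unestimated $r$ depending on the bodies. We know of no earlier subexponential bound on the number of cells, even for the ball.

Theorem~\ref{thm:pair} is an analogue for dissections of the covering bound of Rogers and Zong \cite{rz}. Erd\H{o}s and Rogers \cite{er} found non-lattice coverings of multiplicity $O(n\log n)$. Lattice coverings of density $O(n\log n)$ are obtained in \cite{oai-upper}. The closest result we know on the multiplicity of lattice arrangements is due to Ordentlich, Regev and Weiss \cite{orw}. It gives $n^{3+\epsilon}$ in place of our $O(n)$.

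We borrow several ideas. Building a dissection from bounded integer flows comes from \cite{mu}. The bounded discrepancy of Pisot expansions goes back to Rauzy \cite{rauzy}. Expansion of random Cayley graphs is due to Alon and Roichman \cite{ar}, with a proof by matrix concentration in \cite{lr}, and short augmenting paths in expanders appear in \cite{motwani}. Bounding the number of codewords in a ball by a multiple of their rank is the strategy of \cite{ghk} for random linear codes. Our entropy bound uses the greedy step of \cite{ling}.

\subsection*{Notations}

Throughout, $n\ge2$, $\log$ is to the base $2$, and $\ln$ is the natural logarithm. A convex body is a compact convex set with nonempty interior, and $B_n$ is the unit ball. Sums and differences of sets are Minkowski sums and differences. We write $\{x\}$ for the entrywise fractional part. Constants in $O(\cdot)$ are absolute unless stated otherwise. See \cite{schneider,cassels} for the classical facts on convex bodies and lattices that we use.

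\section{Shift-Periodic Quantizer}

A \emph{basic cell} of a lattice $\Lambda$ is a bounded set whose $\Lambda$-translates partition $\R^n$.

\begin{defn}[\cite{ling}]
A measurable map $Q:\R^n\to\R^n$ with countable range is a \emph{shift-periodic quantizer} with lattice $\Lambda$ if $x-Q(x)$ is bounded and $\Lambda$-periodic. Let $x$ be uniform over a basic cell. The \emph{error distribution} is the law of $x-Q(x)$, and the \emph{normalized entropy} is $\bar H(Q):=\E[-\log\mu(Q^{-1}(Q(x)))]$.
\end{defn}

With subtractive dithering, the error has this law for every input \cite[Corollary 5]{ling}. If the law is $\Unif(A)$, then $\bar H(Q)\ge-\log\mu(A)$ \cite[Proposition 9]{ling}.

\subsection{Number of Cells}

The number of \emph{cells per basic cell}, $k(Q)$, is the number of points of $Q(\R^n)$ modulo $\Lambda$. For error distribution $\Unif(A)$, the \emph{codebook density} is
\[
\rho(Q):=k(Q)\mu(A)/\det\Lambda .
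\]
For inputs in a large ball $D$, a fixed-length code has rate $\log(\mu(D)/\mu(A))+\log\rho(Q)+o(1)$. Let $\rho^*(A)$ be the infimum of $\rho(Q)$. Let $\theta(A)$ be the translative covering density, which equals the infimum of the densities of periodic coverings by translates of $A$.

\begin{prop}\label{prop:lower}
If $A$ is a convex body and $Q$ has error distribution $\Unif(A)$, then $k(Q)\ge\rho(Q)\ge\theta(A)$.
\end{prop}
\begin{IEEEproof}
Assume $k(Q)<\infty$. The set $Q(\R^n)+A$ is closed and has full measure, so it is $\R^n$. Hence $\rho(Q)\ge\theta(A)$. The error density at $y$ is $1/\det\Lambda$ times the number of classes of reconstruction points $q$ with $Q(q+y)=q$. Thus $\det\Lambda/\mu(A)$ is a positive integer, and $k(Q)\ge\rho(Q)$.
\end{IEEEproof}

\subsection{Dissections}\label{sec:diss}

A \emph{dissection} from $A$ to $S$ is a bijection $\phi:A\to S$ such that $\phi(x)-x$ takes finitely many values, each on a Borel set with measure-zero boundary. These sets are the \emph{pieces}.

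Let $S$ be a basic cell of $\Lambda$, and let $\phi$ be a dissection from a disjoint union $\bigcup_{i=1}^m(A+v_i)$ to $S$, where $v_i\in\Lambda$. Define
\[
Q(\phi(y+v_i)+v):=\phi(y+v_i)+v-y,\qquad y\in A,\ v\in\Lambda .
\]
Since $\phi$ preserves measure, $Q$ has error distribution $\Unif(A)$. Also, $k(Q)$ is the number of values of $\phi(x)-x$ modulo $\Lambda$. When $m=1$,
\begin{equation}\label{eq:ent}
\bar H(Q)=H\big((\phi(x)-x)\bmod\Lambda\big)-\log\mu(A),\qquad x\sim\Unif(A).
\end{equation}

\section{Main Results}

We begin with three lemmas. A \emph{unit cube} is a set $z+[0,1)^n$ with $z\in\Z^n$. For a bounded set $A$, let $A^-\subseteq A^+\subseteq\Z^n$ index the unit cubes contained in $A$ and those meeting $A$, respectively. Given $A^\circ\subseteq A^+$ and $S^\circ\subseteq S^+$, call a pair $(X,Y)$ \emph{admissible} if
\[
A^\circ\subseteq X\subseteq A^+,\qquad S^\circ\subseteq Y\subseteq S^+,\qquad |X|=|Y|.
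\]
For $T\subseteq\Z^n$, a \emph{$T$-matching} is a matching whose edges $(z,z')\in X\times Y$ satisfy $z'-z\in T$.

The first lemma turns finite matchings into an exact dissection. It is proved in Appendix~\ref{app:reduce}.

\begin{lem}\label{lem:reduce}
There is an absolute integer $C_1$ with the following property. Let $A,S$ be bounded Borel sets of equal volume that meet every unit cube in a convex set. Put
\[
b:=|A^+\setminus A^-|+|S^+\setminus S^-|,\qquad \ell:=C_1n(b+n).
\]
Reserve distinct $a_1,\dots,a_\ell\in A^-$ and distinct $s_1,\dots,s_\ell\in S^-$, and let $A^\circ,S^\circ$ be the unreserved parts of $A^-,S^-$. Suppose a perfect $T$-matching is given for every admissible pair. Let $\Lambda$ be a subgroup of $\Z^n$, possibly $\{0\}$, modulo which $T$ has $k$ elements and $s_i-a_i$ takes $k_0$ values. Then there is a dissection $\phi:A\to S$ such that $\phi(x)-x$ takes at most
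\[
k+2k_0+8n
\]
values modulo $\Lambda$. For each $x\in[0,1)^n$, the points of $A^\circ+x$ are moved according to one of the given matchings.
\end{lem}

The second lemma supplies the matchings. It is proved in Appendix~\ref{app:match}.

\begin{lem}\label{lem:match}
For each $\kappa\ge2$ there is $C_2=C_2(\kappa)$ with the following property. Let $\Lambda\subseteq\Z^n$ have finite index $\Delta$, and let $100\le V\le\Delta$. Suppose $A^\circ\subseteq A^+$ and $S^\circ\subseteq S^+$ all have sizes in $[0.99V,1.01V]$, and
\begin{equation}\label{eq:mom}
\sum_{g\in\Z^n/\Lambda}|U\cap g|\,e^{|U\cap g|/\kappa}\le\kappa V\qquad\text{for }U=A^+\text{ and }U=S^+ .
\end{equation}
Let $T$ be the union of $\lceil C_2(\Delta/V)\log\Delta\rceil$ independent uniform cosets of $\Lambda$. With probability at least $3/4$, the following holds for all admissible $(X,Y)$ and all $T'\supseteq T$. Any $T'$-matching that misses $u$ points of $X$ can be made a perfect $T'$-matching by changing $O(\sqrt{uV})$ edges. In particular, a perfect $T$-matching exists.
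\end{lem}

The third lemma provides a lattice satisfying \eqref{eq:mom}. It is proved in Appendix~\ref{app:lattice}. A \emph{random lattice} is drawn from the invariant probability measure on lattices of determinant one.

\begin{lem}\label{lem:lattice}
There are absolute constants $n_0$ and $\kappa\ge2$ with the following property. Let $n\ge n_0$, let $K\subseteq\R^n$ be a convex body with $\mu(K)\le3$, let $\Lambda$ be a random lattice, and put $m(x):=|K\cap(x+\Lambda)|$. Then $\max_x m(x)\le\kappa n$ with probability $1-O(0.9^n)$. With probability at least $1/2$,
\begin{equation}\label{eq:latmom}
\int_{\R^n/\Lambda}m(x)e^{m(x)/\kappa}\,dx\le\kappa .
\end{equation}
\end{lem}

We now present our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every convex body $A\subseteq\R^n$, there is a shift-periodic quantizer $Q$ with $\det\Lambda=\mu(A)$, error distribution $\Unif(A)$, and
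\[
k(Q)\le Cn\log n,\qquad \bar H(Q)\le-\log\mu(A)+C .
\]
Moreover, $A$ can be partitioned into at most $Cn\log n$ Borel sets with measure-zero boundaries, suitable translates of which partition a basic cell of $\Lambda$.
\end{thm}
\begin{IEEEproof}
\emph{The lattice.} By John's theorem, after an affine map we have $\mu(A)=1$ and $rB_n\subseteq A\subseteq nrB_n$. Comparing volumes gives $nr\ge1/2$. Let $K=(1+1/n)A$, and suppose first that $n\ge n_0$.

The dual of a random lattice is a random lattice. By Siegel's formula \cite{siegel}, it has a nonzero vector of length at most $1/4$ with probability at most $2^{-n}$. We can therefore choose $\Lambda$ satisfying \eqref{eq:latmom} whose dual has no such vector. The product of the largest successive minimum of a lattice and the first minimum of its dual is at most $n$ \cite{bana}. So the successive minima of $\Lambda$ are at most $4n$, and $\Lambda$ has a basis $\mathbf G$ with vectors of length at most $4n^2$. Hence $\mathbf G[-1,1]^n\subseteq8n^4A$. For $n<n_0$, the lattice $\Z^n$ satisfies this inclusion, and also \eqref{eq:latmom} after increasing $\kappa$.

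\emph{The grid.} Let $L=C_0n^3$, where $C_0$ is a large absolute integer, and let $N=8n^4L$. After applying $N\mathbf G^{-1}$, we have $\Lambda=N\Z^n$, $V:=\mu(A)=N^n$ and $[-L,L]^n\subseteq A$. Take $S=[0,N)^n$.

A unit cube meeting $A$ lies in $(1+1/L)A$, and a unit cube meeting $(1-1/L)A$ lies in $A$. Thus $b=O(nV/L)$ in Lemma~\ref{lem:reduce}. Since $V\ge L$, a large enough $C_0$ gives
\begin{equation}\label{eq:small}
b+\ell\le V/(100n).
\end{equation}
The cubes indexed by $A^+$ lie in $K$, so \eqref{eq:latmom} implies \eqref{eq:mom} for $A^+$. It holds for $S^+$ because $S^+$ meets each coset once. Here $\Delta=V$ and $\log\Delta=O(n\log n)$.

\emph{The dissection.} Apply Lemma~\ref{lem:match} with $A^-,S^-$ in place of $A^\circ,S^\circ$, and take a perfect matching of an admissible pair of size $\lceil V\rceil$. At least $V-b\ge\ell$ of its edges join $A^-$ to $S^-$. Reserve $\ell$ of these as the pairs $(a_i,s_i)$, so that $k_0=O(n\log n)$. Apply Lemma~\ref{lem:match} again, with fresh cosets, to the resulting $A^\circ,S^\circ$. This gives a set $T$ of $O(n\log n)$ cosets. Lemma~\ref{lem:reduce} and Section~\ref{sec:diss} now give $Q$. Merging pieces whose translations agree modulo $\Lambda$ gives the partition of $A$.

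\emph{The entropy.} We add $n$ cosets to $T$ and choose the matchings more carefully. Starting from the empty matching between $A^\circ$ and $S^\circ$, choose $n$ times a coset along which as many new pairs as possible can be matched, and match them. Let $u_jV$ points of $A^\circ$ be unmatched after $j$ steps. At least as many points of $S^\circ$ are unmatched.

By \eqref{eq:mom}, $\sum_g|A^+\cap g|^2\le\kappa^2V$. By Cauchy--Schwarz, the unmatched points of $A^\circ$ therefore occupy at least $u_j^2V/\kappa^2$ cosets. Averaging over the next coset gives $u_{j+1}\le u_j-u_j^3/\kappa^2$, and hence $u_j\le\kappa/\sqrt j$.

By \eqref{eq:small}, the greedy matching misses $O(V/\sqrt n)$ points of any admissible pair. Complete it by changing $O(Vn^{-1/4})$ edges, and use these completions in Lemma~\ref{lem:reduce}. Number the translation classes with the greedy ones first, and let $I$ be the number of the class of a uniform point of $A$. Then $\mathbb P(I>j)=O(j^{-1/2}+n^{-1/4})$. Since $I=O(n^2)$, this gives $\mathbb P(I>j)=O(j^{-1/8})$ for all $j$. Hence $H(I)\le2\E\log I+\log(\pi^2/6)=O(1)$, and \eqref{eq:ent} completes the proof.
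\end{IEEEproof}

\medskip
The preprint \cite{oai-lower} constructs, for all large $n$, a centrally symmetric convex body with $\theta(A)\ge cn\log n$, where $c>0$ is absolute. With Proposition~\ref{prop:lower}, it shows that the worst-case number of cells is $\Theta(n\log n)$. None of our proofs depends on that preprint.

In Theorem~\ref{thm:main} we are free to choose the tile. The next theorem treats a prescribed convex target, such as a given basic cell.

\begin{thm}\label{thm:pair}
Let $A,S\subseteq\R^n$ be bounded convex Borel sets of the same positive volume, and let $R=\mu(S-A)/\mu(A)$. There is a dissection from $A$ to $S$ with $O(R(n\log n+\log R))$ pieces.
\end{thm}
\begin{IEEEproof}
Translate each set so that its John ellipsoid is centered at $0$. Choose coordinates in which the ellipsoid of $A$ is $B_n$ and that of $S$ is axis-parallel, with semi-axes $\sigma_i$. Then
\[
[-1/n,1/n]^n\subseteq A\subseteq[-n,n]^n,\qquad
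\prod_i[-\sigma_i/n,\sigma_i/n]\subseteq S\subseteq\prod_i[-n\sigma_i,n\sigma_i].
\]
With $\tau_i=\max(\sigma_i,1/\sigma_i)$, it follows that $R^2=\mu(S-A)^2/(\mu(A)\mu(S))\ge n^{-4n}\prod_i\tau_i$.

Stretch the $i$-th axis by $nL/\min(1,\sigma_i)$, with $L=C_0n^3$. Both sets now contain $[-L,L]^n$, so \eqref{eq:small} holds with $V=\mu(A)$. Let $\Lambda=\prod_i\lceil10n^2L\tau_i\rceil\Z$. Each of $A^+$, $S^+$ and $S^+-A^+$ meets every coset at most once. Thus $V\le\Delta$, and \eqref{eq:mom} holds with $\kappa=2$. Also, $\log\Delta=O(n\log n+\log R)$.

The cubes indexed by $S^+-A^+$ lie in $(1+1/L)(S-A)$, so there are at most $eRV$ of them. For the random set $T$ of Lemma~\ref{lem:match}, Markov's inequality gives $|T\cap(S^+-A^+)|=O(R\log\Delta)$ with probability at least $1/2$. Only these vectors can be used by a matching. Apply Lemma~\ref{lem:match} twice as in the previous proof, choosing each time an outcome with this property. Then apply Lemma~\ref{lem:reduce} with the subgroup $\{0\}$.
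\end{IEEEproof}

\medskip
A larger period allows us to approach the covering density of each individual body. The proof is in Appendix~\ref{app:density}.

\begin{thm}\label{thm:density}
For every convex body $A\subseteq\R^n$,
\[
\theta(A)\le\rho^*(A)\le\theta(A)+\ln\theta(A)+2 .
\]
\end{thm}

\section{Quantizers with Error Uniform over $n$-Balls}

For the ball, the construction in \cite[Corollary 13]{ling} has infinitely many cells and satisfies $\bar H(Q)\le-\log\mu(B_n)+1.617n+4$. We obtain the following.

\begin{cor}
\begin{enumerate}
\item There is a shift-periodic quantizer with error distribution $\Unif(B_n)$, $k(Q)=O(n\log n)$ and $\bar H(Q)\le-\log\mu(B_n)+O(1)$.
\item As $n\to\infty$, we have $\log\rho^*(B_n)=\log\theta(B_n)+o(1)$ and
\[
(e^{-3/2}-o(1))n\le\rho^*(B_n)\le(1/2+o(1))n\ln n .
\]
\item The ball can be dissected into a cube of the same volume using $O(n\log n)\,2^{1.617n}$ pieces.
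\end{enumerate}
\end{cor}
\begin{IEEEproof}
The first part is Theorem~\ref{thm:main}. The second follows from Theorem~\ref{thm:density}, since $\theta(B_n)$ satisfies the displayed bounds \cite{cfr,dumer}. For the third, the centered cube lies in $\sqrt{\pi e/2}\,B_n$, as computed in the proof of \cite[Corollary 13]{ling}. So $R\le(1+\sqrt{\pi e/2})^n\le2^{1.617n}$ in Theorem~\ref{thm:pair}.
\end{IEEEproof}

\medskip
Thus, at high resolution and in high dimension, a fixed-length code with error uniform over a ball needs only $o(1)$ more bits in total than one whose error merely stays in the ball.

\section{Nonuniform Error Distribution}

Suppose the superlevel sets of a density $f$ are dilates $g(r)A$ of one convex body $A$. Examples are the Gaussian density and the Laplace density $f(x)\propto e^{-\|x\|}$. The layered construction of \cite{hegazy,ling} then needs only the single quantizer $Q$ of Theorem~\ref{thm:main}.

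Let the encoder and decoder share a level $r$ with density $\mu(g(r)A)$, and an independent dither $w$ uniform over a basic cell. Reconstruct $x$ as $g(r)(Q(x/g(r)+w)-w)$. Given $r$, the error is uniform over $g(r)A$, so it has density $f$ for every input. Every layer has $O(n\log n)$ cells per basic cell. If $h_L(f):=\E\log\mu(g(r)A)$ is finite, the average normalized entropy is at most $-h_L(f)+C$. The corresponding lower bound for randomized quantizers is $-h_L(f)$ \cite{rsuq}.

\section{Conclusion and Discussions}

We showed that an error exactly uniform over a convex body requires only $O(n\log n)$ cells per period, and that the infimal codebook density exceeds the covering density $\theta$ by at most $\ln\theta+2$.

For the ball, the least number of cells lies between $\Omega(n)$ and $O(n\log n)$, and we do not determine its order. Our constants are large, so the results say little about the conjectures of \cite{ling} in dimensions two and three. Finding quantizers with these parameters and an efficient encoder also remains open.

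\begin{thebibliography}{99}
\bibitem{zamir} R. Zamir, \emph{Lattice Coding for Signals and Networks}. Cambridge Univ. Press, 2014.
\bibitem{hegazy} M. Hegazy and C. T. Li, ``Randomized quantization with exact error distribution,'' in \emph{Proc. IEEE ITW}, 2022.
\bibitem{agustsson} E. Agustsson and L. Theis, ``Universally quantized neural compression,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{hasircioglu} B. Hasircioglu and D. G\"und\"uz, ``Communication efficient private federated learning using dithering,'' arXiv:2309.07809.
\bibitem{ling} C. W. Ling and C. T. Li, ``Vector quantization with error uniformly distributed over an arbitrary set,'' arXiv:2305.06788.
\bibitem{rogers57} C. A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol. 4, 1957.
\bibitem{oai-lower} OpenAI, ``Translative covering densities of order $n\log n$,'' preprint, Sep. 2026, \url{github.com/openai/math}.
\bibitem{rsuq} C. W. Ling and C. T. Li, ``Rejection-sampled universal quantization for smaller quantization errors,'' arXiv:2402.03030.
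\bibitem{lacz} M. Laczkovich, ``Decomposition of sets with small boundary,'' \emph{J. London Math. Soc.}, vol. 46, 1992.
\bibitem{gmp} \L. Grabowski, A. M\'ath\'e, and O. Pikhurko, ``Measurable circle squaring,'' \emph{Ann. of Math.}, vol. 185, 2017.
\bibitem{mu} A. S. Marks and S. T. Unger, ``Borel circle squaring,'' \emph{Ann. of Math.}, vol. 186, 2017.
\bibitem{mnp} A. M\'ath\'e, J. A. Noel, and O. Pikhurko, ``Circle squaring with pieces of small boundary and low Borel complexity,'' arXiv:2202.01412.
\bibitem{rz} C. A. Rogers and C. Zong, ``Covering convex bodies by translates of convex bodies,'' \emph{Mathematika}, vol. 44, 1997.
\bibitem{er} P. Erd\H{o}s and C. A. Rogers, ``Covering space with convex bodies,'' \emph{Acta Arith.}, vol. 7, 1962.
\bibitem{oai-upper} OpenAI, ``A single-lattice covering bound of order $n\log n$,'' preprint, Sep. 2026, \url{github.com/openai/math}.
\bibitem{orw} O. Ordentlich, O. Regev, and B. Weiss, ``Bounds on the density of smooth lattice coverings,'' arXiv:2311.04644.
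\bibitem{rauzy} G. Rauzy, ``Nombres alg\'ebriques et substitutions,'' \emph{Bull. Soc. Math. France}, vol. 110, 1982.
\bibitem{ar} N. Alon and Y. Roichman, ``Random Cayley graphs and expanders,'' \emph{Random Structures Algorithms}, vol. 5, 1994.
\bibitem{lr} Z. Landau and A. Russell, ``Random Cayley graphs are expanders: a simple proof of the Alon--Roichman theorem,'' \emph{Electron. J. Combin.}, vol. 11, 2004.
\bibitem{motwani} R. Motwani, ``Average-case analysis of algorithms for matchings and related problems,'' \emph{J. ACM}, vol. 41, 1994.
\bibitem{ghk} V. Guruswami, J. H\aa stad, and S. Kopparty, ``On the list-decodability of random linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge Univ. Press, 2014.
\bibitem{cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.
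\bibitem{siegel} C. L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol. 46, 1945.
\bibitem{bana} W. Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \emph{Math. Ann.}, vol. 296, 1993.
\bibitem{cfr} H. S. M. Coxeter, L. Few, and C. A. Rogers, ``Covering space with equal spheres,'' \emph{Mathematika}, vol. 6, 1959.
\bibitem{dumer} I. Dumer, ``Covering spheres with spheres,'' \emph{Discrete Comput. Geom.}, vol. 38, 2007.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{rogers55} C. A. Rogers, ``Mean values over the space of lattices,'' \emph{Acta Math.}, vol. 94, 1955.
\bibitem{schmidt} W. M. Schmidt, ``Mittelwerte \"uber Gitter,'' \emph{Monatsh. Math.}, vol. 61, 1957.
\bibitem{bcct} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol. 17, 2008.
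\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}

\subsection{One Dimension}

Let $\lambda=0.51879\ldots$ be the positive solution of $\lambda+\lambda^2+\lambda^3+\lambda^4=1$, so that $\lambda^5=2\lambda-1$. We first prove the following claim. For every $u:[0,1)\to\R$ with integral zero and finite pointwise variation $\mathrm{Var}(u)$, there are $1$-periodic functions $g_1,\dots,g_4$ with
\begin{equation}\label{eq:1d}
u(x)=\sum_{s=1}^4\big(g_s(x)-g_s(x+\lambda^s)\big)\quad\text{for all }x\in[0,1),\qquad\sup|g_s|=O(\mathrm{Var}(u)).
\end{equation}
Moreover, $g_s(x)$ is a finite integer combination of values $u(\{x+\gamma\})$. The shifts $\gamma$ and the coefficients do not depend on $u$. They are Borel in $x$ and locally constant outside a null set.

\emph{Folding is bounded.} Extend functions on $[0,1)$ by zero, and define
\[
(Pu)(x):=u(\lambda x)+u(\lambda x+\lambda),\qquad x\in[0,1).
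\]
Then $\int Pu=\lambda^{-1}\int u$. If $E$ is an initial interval of $[0,1)$, with or without its right endpoint, then $P\one_E=\epsilon+\one_{E'}$ for some $\epsilon\in\{0,1\}$ and some initial interval $E'$. Hence
\[
P^j\one_E=\one_{E_j}+\sum_{i=1}^j\epsilon_iP^{j-i}1,\qquad\epsilon_i\in\{0,1\}.
\]
For $E=[0,1)$, the intervals $E_1,\dots,E_4$ have lengths $\lambda+\lambda^2+\lambda^3$, $\lambda+\lambda^2$, $\lambda$ and $0$, and we get $P^41=P^31+P^21+P1+1$. The roots of $z^4-z^3-z^2-z-1$ other than $1/\lambda$ are approximately $-0.775$ and $-0.076\pm0.815\mathrm i$. So $P^i1=\lambda^{-i}h+O(0.9^i)$ uniformly, for a fixed bounded function $h$, and $\int h=1$.

It follows that $P^j\one_E$ is a multiple of $h$ plus $O(1)$. Integration identifies the multiple, giving $P^j\one_E=\lambda^{-j}\mu(E)h+O(1)$. The function $u$ is a difference of two nonnegative nonincreasing functions bounded by $2\mathrm{Var}(u)$. Integrating over their superlevel sets and using $\int u=0$, we obtain
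\begin{equation}\label{eq:fold}
\sup|P^ju|=O(\mathrm{Var}(u))\qquad\text{uniformly in }j .
\end{equation}

\emph{Infinitely many shifts.} Put $t_j=\lambda^{j+1}/(1-\lambda)$ and $I_j=[t_j,t_{j-1})$ for $j\ge0$. These intervals are disjoint, and $I_j$ has length $\lambda^j$. Let $f_j(x)=(P^ju)(\lambda^{-j}(x-t_j))$, which vanishes outside $I_j$. Write $(\nabla_jg)(x)=g(x)-g(x+\lambda^j)$, and put
\[
w_j(x):=\big(f_{j-1}(x)+f_{j-1}(x+\lambda^j)\big)\one_{I_{j-1}}(x),\qquad j\ge1 .
\]
Since $2\lambda^j>\lambda^{j-1}$, checking on $I_{j-1}$, on $I_j$ and elsewhere gives $\nabla_jw_j=f_{j-1}-f_j$.

\emph{Four shifts.} Let $\sigma_j$ move a function to the right by $\lambda^j-\lambda^{j+1}$. The relation $\lambda^{j+5}=2\lambda^{j+1}-\lambda^j$ gives
\begin{equation}\label{eq:word}
\nabla_{j+5}=\nabla_{j+1}(1+\sigma_j)-\nabla_j\sigma_j .
\end{equation}
Fix $J$. Set $G_j=0$ for $j>J$, and define downwards
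\begin{equation}\label{eq:rec}
G_j:=w_j+G_{j+4}+\sigma_{j-1}G_{j+4}-\sigma_jG_{j+5},\qquad1\le j\le J .
\end{equation}
By induction, $G_j$ vanishes outside $(0,4.01\lambda^j)$. Indeed, in units of $\lambda^j$, the four terms vanish outside
\[
(2.07,\,4.01),\qquad(0,\,0.3),\qquad(0.92,\,1.22),\qquad(0.48,\,0.64),
\]
respectively. These intervals are \emph{disjoint}. So $G_j$ is a signed sum of translates of the $w_i$ carried by disjoint intervals. By \eqref{eq:fold}, $\sup|G_j|=O(\mathrm{Var}(u))$. Also, at each point $G_j$ is eventually constant as $J\to\infty$.

Apply $\nabla_j$ to \eqref{eq:rec}, sum over $j\ge1$, and use \eqref{eq:word}. This gives
\[
\sum_{s=1}^4\nabla_sG_s=f_0-f_J+\nabla_0\sigma_0G_5 .
\]
Let $J\to\infty$. Then $f_J\to0$ at every point. Define $g_s(x)=\sum_{z\in\Z}G_s(x+t_0+z)$ using the limits. The term with $\nabla_0$ disappears under this summation, and \eqref{eq:1d} follows.

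The construction makes $g_s(x)$ a finite integer combination of the stated form, with Borel coefficients. After $r$ rounds of expanding \eqref{eq:rec}, the unexpanded terms are carried by finitely many intervals of total length $O((2\lambda^4+\lambda^5)^r)$, which tends to zero. Outside their closures and a finite set, the combination is locally constant. This proves the claim.

\subsection{Integer Flows in $n$ Dimensions}

For $x\in[0,1)^n$, let
\[
F(x):=\sum_{z\in\Z^n}\big(\one_A(z+x)-\one_S(z+x)\big).
\]
This function is integer-valued and has integral zero. Only the $b$ boundary cubes contribute nonconstant terms. By convexity, $F$ therefore has variation at most $2b$ on every axis-parallel segment. Let $\mathcal V$ be the set of the $4n$ vectors $-\lambda^se_i$, where $1\le s\le4$ and $e_i$ is a standard basis vector. We construct integer-valued functions $g_v$ with
\begin{equation}\label{eq:flow}
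F(x)=\sum_{v\in\mathcal V}\big(g_v(x)-g_v(\{x-v\})\big),\qquad\sup|g_v|=O(b+n).
\end{equation}

Let $F_i$ be the average of $F$ over $x_{i+1},\dots,x_n$, so that $F_0=0$. As a function of $x_i$, the difference $F_i-F_{i-1}$ has integral zero and variation at most $2b$. For $i<n$, apply \eqref{eq:1d} to it in that variable. We obtain real functions $h_v=O(b)$, for $v$ in the first $n-1$ directions, which do not depend on $x_n$ and satisfy $\sum_v(h_v(x)-h_v(\{x-v\}))=F_{n-1}(x)$.

For these $v$, put $g_v:=\lfloor h_v+x_n\rfloor$. As a function of $x_n$, it has average $h_v$ and variation at most $1$. Subtract the corresponding terms of \eqref{eq:flow} from $F$. The remainder is integer-valued. In the variable $x_n$, it has integral zero and variation at most $2b+8n$. Applying \eqref{eq:1d} to it gives the last four functions, which are integer-valued. This proves \eqref{eq:flow}.

All these functions are Borel and continuous almost everywhere. This holds for $F$, passes to $F_i$ by Fubini's theorem and dominated convergence, and is preserved by the construction in the claim. It is preserved by the rounding because $h_v+x_n$ is an integer only on a null set. Adding a constant to each $g_v$ leaves the identity in \eqref{eq:flow} unchanged. So we may assume $0\le g_v\le\Gamma:=C_1(b+n)/4$, where $C_1$ is a large multiple of $4$.

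\subsection{The Dissection}

Sort the $\ell=4n\Gamma$ reserved pairs by the class of $s_i-a_i$ modulo $\Lambda$, and give $\Gamma$ consecutive pairs to each $v\in\mathcal V$. At most $k_0+4n$ combinations of a class and a vector $v$ occur. If $(a,s)$ is the $j$-th pair given to $v$, define
\[
\phi(a+x):=s+\{x+v\}\qquad\text{for }x\in[0,1)^n\text{ with }g_v(x)\ge j .
\]
This partial map is injective. As $\{x+v\}-x$ takes two values, it uses at most $2k_0+8n$ translations modulo $\Lambda$.

For $x\in[0,1)^n$, let $X_x$ be the set of $z\in\Z^n$ such that $z+x\in A$ is not yet mapped. Let $Y_x$ be the set of $z$ such that $z+x\in S$ is not yet an image. Then
\[
|X_x|-|Y_x|=F(x)-\sum_vg_v(x)+\sum_vg_v(\{x-v\})=0 ,
\]
so $(X_x,Y_x)$ is admissible. For each edge $(z,z')$ of its given matching, put $\phi(z+x):=z'+x$. This completes a bijection from $A$ to $S$. The finitely many integers $g_v(x)$ and the sets $X_x,Y_x$ are Borel in $x$ and locally constant almost everywhere. Hence the pieces are Borel and have measure-zero boundaries.

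\section{Proof of Lemma \ref{lem:match}}\label{app:match}

Let $t_1,\dots,t_k$ be the random cosets, and put $\delta=V/\Delta$ and $d=k\delta\ge C_2\log\Delta$. Join $z\in A^+$ to $z'\in S^+$ once for each $j$ with $z'-z\in t_j$. Choose $h=h(\kappa)\ge1$ with $\kappa e^{-h/(2\kappa)}\le1/(400\kappa)$. Call a vertex \emph{heavy} if its coset contains more than $h$ vertices of its own side, and \emph{light} otherwise. We show that three properties hold with probability at least $3/4$. Below, $c>0$ depends only on $\kappa$.

(a) \emph{Each vertex of $A^+$ has at least $0.98d$ edges to $S^\circ$, and symmetrically.} This number is a sum of $k$ independent nonnegative variables, with total mean at least $0.99d$. By \eqref{eq:mom}, each has second moment at most $\kappa^2\delta$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives failure probability at most $e^{-cd}$.

(b) \emph{Each vertex has at most $0.01d$ edges to heavy vertices.} By \eqref{eq:mom}, the contribution $\xi$ of one coset satisfies
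\[
\E e^{\xi/(2\kappa)}\le1+\kappa\delta e^{-h/(2\kappa)}\le e^{\delta/(400\kappa)} .
\]
The failure probability is thus at most $e^{-d/(400\kappa)}$.

(c) \emph{The biadjacency matrix $M$ of the light vertices satisfies $\|M-\E M\|\le0.01d$.} Write $M=\sum_jM_j$. Each $M_j$ consists of all-one blocks of size at most $h\times h$, in disjoint rows and columns. So $\|M_j-\E M_j\|\le2h$. The $(z,z')$ entry of $\E M_jM_j^T$ vanishes unless $z-z'\in\Lambda$, and is then at most $1.01\delta$. Hence $\|\E M_jM_j^T\|\le1.01h\delta$, and likewise for $\E M_j^TM_j$. The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} gives
\[
\mathbb P(\|M-\E M\|\ge t)\le(|A^+|+|S^+|)\exp\Big(-\frac{t^2/2}{1.01hd+2ht/3}\Big).
\]
For $t=0.01d$, this is at most $3\Delta e^{-cd}$.

There are at most $3\Delta$ vertices, so a union bound proves (a)--(c) for large $C_2$.

We deduce expansion. Let $X'\subseteq A^+$ with $0<|X'|\le0.6V$, and let $Y'$ be its set of neighbors in $S^\circ$. All entries of $\E M$ equal $d/V$. Counting edges between $X'$ and $Y'$ gives
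\[
0.98d|X'|\le0.01d(|X'|+|Y'|)+\frac dV|X'||Y'|+0.01d\sqrt{|X'||Y'|}.
\]
If $|Y'|<1.1|X'|$, the right side is below $0.7d|X'|$, a contradiction. So $|Y'|\ge1.1|X'|$. The same holds with the sides exchanged. It also holds in the $T'$-graph of any admissible pair $(X,Y)$.

Take a matching that misses $u\ge1$ vertices on each side. Direct its edges from $Y$ to $X$, and all other edges from $X$ to $Y$. Search forwards from the unmatched vertices of $X$. Unless an unmatched vertex of $Y$ is reached, the number of vertices reached on each side grows by a factor $1.1$ every two steps, until it is at least $0.6V>|Y|/2$. The same applies to a backward search from the unmatched vertices of $Y$. So there is an augmenting path of length $O(\log(2V/u))$. Augmenting repeatedly changes $O(\sum_{i\le u}\log(2V/i))=O(\sqrt{uV})$ edges.

\section{Proof of Lemma \ref{lem:lattice}}\label{app:lattice}

We may assume $0\in K$ and, by enlarging $K$, that $\mu(K)=3$. A \emph{cluster} is a subset of $K\cap(x+\Lambda)$ for some $x$. Its \emph{rank} is the largest number of affinely independent points in it. Independent tuples are easy to count on average. The main work is to show that a large cluster contains many of them.

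\subsection{Counting Tuples with Given Relations}

A \emph{relation} of a tuple $p=(p_1,\dots,p_j)$ in $x+\Lambda$ is a vector $a\in\Z^j$ with $\sum_ia_i=0$ and $\sum_ia_ip_i=0$. The relations form a primitive sublattice $\cL\subseteq\Z^j$ of rank $c=j-\rk(p)$. For a basis $a^1,\dots,a^c$ of $\cL$ and a Borel function $f\ge0$ on $(\R^n)^j$, put
\[
I_{\cL}(f):=(\det\cL)^{-n}\int_{\cL^\perp\otimes\R^n}f=\int f(p)\prod_{t=1}^c\delta_0\Big(\sum_ia^t_ip_i\Big)\,dp .
\]
The first integral uses Euclidean volume on the subspace. The second form, with the Dirac mass $\delta_0$, is the coarea formula. Define
\[
Z_{\cL}(f):=\int_{\R^n/\Lambda}\ \sum_{p\in(x+\Lambda)^j\text{ with relation lattice }\cL}f(p)\,dx .
\]
We claim that
\begin{equation}\label{eq:mean}
\E Z_{\cL}(f)=I_{\cL}(f)\qquad\text{if }j-c\le n .
\end{equation}
The lattice $\cL^\perp\cap\Z^j$ has determinant $\det\cL$, and has a basis whose first vector is $(1,\dots,1)$. In this basis, the tuples being counted correspond to one point of $x+\Lambda$ together with $r=j-c-1$ linearly independent vectors of $\Lambda$. For $r\le n-1$, the expected sum of a nonnegative function over linearly independent $r$-tuples of $\Lambda$ equals its integral \cite{siegel,rogers55,schmidt}. This gives \eqref{eq:mean}.

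We use the geometric Brascamp--Lieb inequality of Ball and Barthe (see \cite{bcct}) in the following form. Let $E\subseteq\R^j$ be a subspace of codimension $c$, and let $q_i$ be the diagonal entries of the orthogonal projection onto $E$. For sets $K_1,\dots,K_j\subseteq\R^n$ of volume $v$,
\begin{equation}\label{eq:BL}
\mathrm{vol}\{p\in E\otimes\R^n:\ p_i\in K_i\text{ for all }i\}\le v^{j-c}\prod_iq_i^{-nq_i/2}\le v^{j-c}e^{cn/2}.
\end{equation}
The last step uses $-q\ln q\le1-q$ and $\sum_iq_i=j-c$.

By Minkowski's second theorem, $\cL$ contains $c$ independent vectors whose norms have product at most $c^{c/2}\det\cL$. They determine the primitive lattice $\cL$. Summing over primitive lattices of rank $c$ whose nonzero vectors have norm at least $t\ge1$, we get, for $s>j$,
\begin{equation}\label{eq:zeta}
\sum_{\cL}(\det\cL)^{-s}\le\Big(c^{s/2}\sum_{a\in\Z^j,\ \|a\|\ge t}\|a\|^{-s}\Big)^c .
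\end{equation}

\subsection{Excluding Short Lattice Vectors}

Let $K^*=1.0002K$, $f_\pm=\one_{K^*}*\one_{\pm K^*}$, and $D_\pm=\{f_\pm>e^{-n/200}\}$. These sets are convex because $f_\pm$ is log-concave.

For an integer $r$, we have $\int f_\pm^r=I_{\cL}(\one_{(K^*)^{2r}})$, where $\cL$ expresses that $p_i\pm p_i'$ is the same for $i=1,\dots,r$. Here $(\det\cL)^2=2^{r-1}r$, and by symmetry all $q_i$ equal $(r+1)/(2r)$. So \eqref{eq:BL} gives
\[
\int f_\pm^r\le\Big(\frac4{er}\Big)^{n/2}\mu(K^*)^{r+1}.
\]
Taking $r=100$ gives $\mu(D_\pm)\le5^{-n}\mu(K^*)^{101}=O(0.205^n)$.

The Rogers--Shephard inequality states that $\mu(D-D)\le4^n\mu(D)$ for convex $D$. By Siegel's formula, with probability $1-O(0.82^n)$,
\begin{equation}\label{eq:noshort}
\Lambda\setminus\{0\}\ \text{ is disjoint from }\ (D_+-D_+)\cup D_-\cup\tfrac15(K-K).
\end{equation}
We work on this event. The points of a cluster are then distinct modulo $5\Lambda$, so a cluster of rank $r$ has at most $5^r$ points.

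\subsection{The Structure of Clusters}

Let $J_0\ge10^4$ be a large absolute constant. For an integer $J$ with $J_0\le J\le n-1$, put $c=\lceil800\ln J\rceil$. We prove the following claim, outside an event of probability at most $(30/J)^n$.

\emph{Claim.} Every cluster $U$ has subsets $U_1,U_2$ such that $|U|\le2(|U_1|+|U_2|)$, $\rk U_2\le10^4c^2$, and any $j\le J$ points of $U_1$ have rank greater than $j-c$.

Let $K_J=(1+1/J)K$, so that $1\le\mu(K_J)^j\le9^n$ for $j\le J$. Translating a cluster by any $y\in K/J$ keeps it inside $K_J$. Suppose a tuple with relation lattice $\cL$ satisfies $f(p_1+y,\dots,p_j+y)=1$ for all $y\in K/J$. Then its translation class contributes at least $\mu(K/J)\ge J^{-n}$ to $Z_{\cL}(f)$. By \eqref{eq:mean} and Markov's inequality,
\begin{equation}\label{eq:markov}
\mathbb P(\text{such a tuple exists})\le J^nI_{\cL}(f).
\end{equation}
For $f\le\one_{K_J^j}$, $j\le J$ and $\cL$ of rank $c$, \eqref{eq:BL} gives
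\begin{equation}\label{eq:crude}
I_{\cL}(f)\le9^n\big(e^{c/2}/\det\cL\big)^n .
\end{equation}

\emph{Step 1: removing symmetric pairs.} Let $U\subseteq x+\Lambda$. Call $w\in2x+\Lambda$ \emph{special} if $(\one_{K_J}*\one_{K_J})(w+2y)>e^{-n/200}$ for some $y\in K/J$. Suppose $w,w'$ are special, with witnesses $y,y'$. Since $K_J+K/J\subseteq K^*$, both $w+2y+2y'$ and $w'+2y+2y'$ lie in $D_+$. So $w=w'$ by \eqref{eq:noshort}. Delete one point from each pair of distinct points of $U$ whose sum is special. The remaining set $U'$ satisfies $|U'|\ge|U|/2$.

\emph{Step 2: short relations.} We choose blocks of points of $U'$ successively. Let $F$ be the affine hull of the blocks chosen so far, initially empty. The next block is an inclusion-minimal set $B\subseteq U'\setminus F$, with $|B|\le10^4c$, whose addition raises the rank by less than $|B|$. We stop if there is none. By minimality, $|B|\ge2$, the rank of the relation lattice rises by exactly one, and every new relation involves all points of $B$.

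We show that $c$ blocks are unlikely to be found. They would form a tuple of $j\le10^4c^2$ points. Its relation lattice $\cL$ has a basis $a^1,\dots,a^c$ with $a^t$ supported on the first $t$ blocks. The restriction $\alpha^t$ of $a^t$ to block $t$ has no zero entry. So either $\|\alpha^t\|^2\ge3$, or the block is a pair $(p,p')$ and $\alpha^t=\pm(1,\sigma)$ with $\sigma=\pm1$.

Let $f$ be the indicator that all points lie in $K_J$ and that each block of the second kind satisfies
\[
(\one_{K_J}*\one_{\sigma K_J})(p+\sigma p')\le e^{-n/200}.
\]
Our tuple satisfies these conditions after translation by any $y\in K/J$. For $\sigma=1$ this follows from Step 1, and for $\sigma=-1$ from \eqref{eq:noshort}.

Evaluate $I_{\cL}(f)$ block by block, starting with the last. With the earlier points fixed, a block $B$ of the first kind contributes at most
\[
\|\alpha^t\|^{-n}e^{n/2}\mu(K_J)^{|B|-1}\le e^{-n/200}\mu(K_J)^{|B|},
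\]
by \eqref{eq:BL} applied to translates of $K_J$. A block of the second kind contributes either zero or a value of the convolution above that is at most $e^{-n/200}$. Hence
\[
I_{\cL}(f)\le9^ne^{-cn/200}\le9^nJ^{-4n}.
\]
Take the geometric mean of this bound and \eqref{eq:crude}, with weight $(j+1)/n\le1/2$ on the latter. We get
\[
I_{\cL}(f)\le9^nJ^{-2n}\big(e^{c/2}/\det\cL\big)^{j+1}.
\]
Dyadic summation gives $\sum_{a\in\Z^j\setminus\{0\}}\|a\|^{-j-1}\le2\cdot6^j$. By \eqref{eq:zeta}, the sum of the last factor over $j$, the block sizes and $\cL$ is $\exp(O(c^3\log c))$. For large $J_0$ this is at most $3^J\le3^n$. By \eqref{eq:markov}, the probability that \eqref{eq:noshort} holds and some cluster yields $c$ blocks is at most $(27/J)^n$.

Outside this event the process stops earlier. Put $U_2=U'\cap F$ and $U_1=U'\setminus F$. Then $\rk U_2\le10^4c^2$, and every subset of $U_1$ with at most $10^4c$ points is affinely independent. So every nonzero relation among distinct points of $U_1$ has norm at least $t:=100\sqrt c$.

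\emph{Step 3: long relations.} If the Claim fails for $U_1$, then by deleting points we find at most $J$ points of $U_1$ whose relation lattice has rank exactly $c$. A volume comparison shows that $\Z^J$ has at most $(7\max(1,s/\sqrt J))^J$ points of norm at most $s$. Since $t\le\sqrt J$ and $J\le n-1$,
\[
\sum_{\|a\|\ge t}\|a\|^{-n}\le\sum_{i\ge0}(14\cdot2^i)^J(2^it)^{-n}\le2(14/t)^n .
\]
By \eqref{eq:markov}, \eqref{eq:crude} and \eqref{eq:zeta}, the probability that such a tuple exists is at most
\[
J(9J)^n\big(2(0.14\sqrt e)^n\big)^c\le J(9J)^n2^{-cn}\le J^{-n}.
\]
This proves the Claim. By a union bound, we may assume it for all $J$.

\subsection{Completing the Proof}

Let $\nu(r)$ be the largest size of a cluster of rank at most $r$. Let $r_0$ be a large constant. For $r_0\le r\le(n-1)/2$, apply the Claim with $J=2r$. Then $c\le r$, which forces $|U_1|<2r$, and $10^4c^2\le r/4$. Thus $\nu(r)\le4r+2\nu(\lfloor r/4\rfloor)$. Since $\nu(r)\le5^r$ for $r<r_0$, induction gives
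\begin{equation}\label{eq:lin}
\nu(r)=O(r)\qquad\text{for }1\le r\le(n-1)/2 .
\end{equation}

For an arbitrary cluster, apply the Claim with $J=n-1$. Then $|U_2|=O(n)$ by \eqref{eq:lin}. Suppose $M:=|U_1|\ge2n$, and put $r=n-1-c$. Any $n-1$ points of $U_1$ include $r$ independent ones. By double counting, $U_1$ has at least $\binom Mr/\binom{n-1}r\ge2^{-n}\binom Mr$ independent $r$-subsets. A translation class contains at most $M$ ordered tuples from $U_1$. So the ordered independent $r$-tuples lie in at least $2^{-n}(M/2)^{r-1}$ translation classes.

Each class contributes at least $n^{-n}$ to $Z_{\{0\}}(\one_{K_J^r})$. This variable has mean at most $9^n$, so it is at most $18^n$ with probability at least $1-2^{-n}$. In that case $(M/2)^{r-1}\le(36n)^n$. As $r=n-O(\log n)$, we conclude that $M=O(n)$. This proves the first assertion.

Let $r(x)$ be the smaller of $n$ and the rank of $K\cap(x+\Lambda)$. By \eqref{eq:lin} and the first assertion, $m(x)=O(r(x))$ for all $x$. For $1\le r\le n$, the set $\{x:r(x)\ge r\}$ has measure at most $Z_{\{0\}}(\one_{K^r})/r!$. So \eqref{eq:mean} gives
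\[
\E\int_{\R^n/\Lambda}e^{r(x)}\,dx\le\sum_{r\ge0}\frac{(3e)^r}{r!}=e^{3e}.
\]
With probability at least $3/4$, the integral is at most $4e^{3e}$. Together with $m(x)=O(r(x))$, this gives \eqref{eq:latmom} for large $\kappa$.

\section{Proof of Theorem \ref{thm:density}}\label{app:density}

The lower bound is Proposition~\ref{prop:lower}. Write $\theta=\theta(A)\ge1$ and $\gamma=\ln\theta+2$. We first note that
\begin{equation}\label{eq:calc}
e^{-\gamma(1-u)}\le0.74\max(u,1/\theta)\qquad\text{for }0\le u\le1/2 .
\end{equation}
Let $v=\max(u,1/\theta)$. If $v\ge1/2$, the left side is at most $e^{-1}\le0.74v$. Otherwise it is at most $e^{-(2+\ln(1/v))(1-v)}\le ve^{-1+1/e}\le0.74v$.

\emph{Setup.} Fix a small $\epsilon>0$. Translate and dilate $A$ so that $V=\mu(A)$ is an integer and $[-L,L]^n\subseteq A$, with $L$ large in terms of $n$ and $\epsilon$. Then let $N\to\infty$ through multiples of $V$. Put $\Lambda=N\Z^n$, $S=[0,N)^n$ and $m=N^n/V$, and identify $S^+$ with $G=\Z^n/\Lambda$. We apply Lemma~\ref{lem:reduce} to $S$ and a union of $m$ distinct $\Lambda$-translates of $A$. For large $N$, no unit cube meets two of these copies.

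For large $L$ and $N$, we have $|A^+\setminus A^-|\le\epsilon V$ and $\ell\le\lfloor\epsilon m\rfloor|A^-|$. If $\epsilon$ is small in terms of the shape of $A$, then $\lfloor\epsilon m\rfloor$ disjoint integer translates of $A^-$ fit in $S$. Choose the reserved pairs by moving $\lfloor\epsilon m\rfloor$ copies onto these translates. Then $k_0\le\epsilon m$ and $|S^\circ|\ge(1-\epsilon)mV$. An admissible $X$ contains at most $m$ copies of each point of $A^+$, and at least $(1-\epsilon)m$ copies of each point of $A^-$.

\emph{The translations.} Take a nearly optimal periodic covering by translates of $(1-2/L)A$. Keep the translates that meet $S$, and round their translation vectors down to $\Z^n$. For large $L$ and $N$, this gives $T_0\subseteq G$ with
\[
T_0+A^-=G,\qquad|T_0|\le(1+\epsilon)\theta m .
\]
Let $T_1$ contain each element of $G$ independently with probability $\gamma/V$, and let $T=T_0\cup T_1$.

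Each count considered below is a sum of at most $mV$ indicators, each of which depends on a number of the others that is bounded as $N\to\infty$. The number of counts is also bounded. By Chebyshev's inequality, we can choose $T_1$ so that all of them, and $|T_1|$, are within $o(m)$ of their means.

\emph{Hall's condition.} Let $(X,Y)$ be admissible, and let $W\subseteq A^+$ be nonempty, with $w=|W|/V$. We must show that $|(W+T)\cap Y|$ is at least the number of copies of points of $W$ in $X$. A given element of $G$ lies outside $W+T_1$ with probability at most $e^{-\gamma w}$.

If $w\le1/2$, then
\[
|(W+T_1)\cap S^\circ|\ge(1-\epsilon)mV(1-e^{-2w})-o(m)\ge1.2(1-\epsilon)m|W|-o(m)\ge m|W| ,
\]
which suffices.

If $w>1/2$, let $E=A^-\setminus W$ and $u=|E|/V$. Since $|X|=|Y|$ and $X$ contains at least $(1-\epsilon)m|E|$ copies of points of $E$, it suffices to prove
\begin{equation}\label{eq:hall}
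|G\setminus(W+T)|\le(1-\epsilon)m|E| .
\end{equation}
The set on the left lies in $(E+T_0)\setminus(W+T_1)$, because $T_0+A^-=G$. In particular, it is empty if $E$ is. Otherwise, we have $|E+T_0|\le(1+\epsilon)mV\min(1,\theta u)$ and $w\ge\max(1/2,1-\epsilon-u)$. By \eqref{eq:calc} at $\min(u,1/2)$, we get $e^{-\gamma w}\le0.74e^{\gamma\epsilon}\max(u,1/\theta)$. Since $\min(1,\theta u)\max(u,1/\theta)=u$, the left side of \eqref{eq:hall} is at most
\[
0.74(1+\epsilon)e^{\gamma\epsilon}m|E|+o(m).
\]
This proves \eqref{eq:hall} for small $\epsilon$ and large $N$.

By Hall's theorem, Lemma~\ref{lem:reduce} and Section~\ref{sec:diss}, there is a shift-periodic quantizer with error distribution $\Unif(A)$ and
\[
\rho(Q)\le\frac{|T|+2\epsilon m+8n}{m}\le(1+\epsilon)\theta+\gamma+2\epsilon+o(1).
\]
Letting $N\to\infty$ and then $\epsilon\to0$ completes the proof.

\end{document}
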